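\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib,algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\bibpunct{(}{)}{;}{a}{,}{,}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\xhdr}[1]{\vspace{2mm}\noindent{\bf #1.}\ }
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ECE}{\mathbf{ECE}}
\newcommand{\Pay}{\mathbf{Payoff}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\imb}{\mathsf{imb}}
\newcommand{\wid}{\mathsf{width}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
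\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\vol}{vol}

\title{Persuasive Calibration with Many Outcomes:\\ Narrow Pools, the Price of Determinism, and Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In persuasive calibration, a principal designs a predictor to influence an agent who takes predictions at face value, subject to a budget on the expected calibration error (ECE). Feng and Tang solved this problem for two outcomes, a known prior, and randomized predictors. We allow any fixed number $k$ of outcomes and determine, up to logarithmic factors, what the principal loses when she cannot randomize and how much data she needs when she does not know the prior.

Both answers come from one structure theorem. For every prior and every bounded utility of the prediction and the outcome, any predictor can be matched within $\delta$, in payoff and in ECE, by one whose pools of events have \emph{total diameter} $\widetilde O(\delta^{-(k-2)/2})$. The exponent is optimal, and the bound does not depend on the number of events or actions. It is a quantitative counterpart, in every dimension, of the bi-pooling theorem on the line.

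With $n$ equally likely events and $m\le\infty$ actions, we deduce that the price of determinism is $\widetilde\Theta(\min\{m/n,\,n^{-2/k}\})$. With an unknown prior, the sample complexity is $\widetilde\Theta(\min\{m\delta^{-2},\,\delta^{-(k+2)/2}\})$. For Bayesian persuasion with a Lipschitz payoff of a $d$-dimensional posterior mean, the corresponding tight rates are $n^{-2/(d+1)}$ and $\delta^{-(d+3)/2}$.
\end{abstract}

\section{Introduction}

Calibration lets a decision maker use a forecast without knowing how it was produced. It also leaves the forecaster considerable freedom. By choosing which events receive the same prediction, she can steer decisions while remaining calibrated. \citet{FT25} formalized this as the \emph{persuasive calibration} problem and proposed an ECE budget as a practical substitute for the commitment assumed in Bayesian persuasion \citep{KG11}.

Their principal predicts a binary outcome, knows the environment exactly, and may randomize. Deployed predictors usually have several classes, are built from data, and return the same answer on the same input. Feng and Tang list multi-class prediction, learning, and determinism as open directions.

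These directions share an obstacle. A persuasive prediction is calibrated because the events pooled into it balance one another. Rounding the predictor disturbs that balance, and so does fitting it to a sample. The wider the pool, the greater the damage. On the line, the bi-pooling theorem \citep{KMS21,ABSY23} keeps this under control: some optimal policy splits the line into intervals and forms at most two pools in each, so the pool diameters have a bounded sum. In higher dimensions, the known structure theorems describe individual cells and give no such bound. Indeed, even in the plane an optimal policy can have a continuum of long pools \citep{W26}. We therefore ask:
\begin{quote}
\emph{How much pooling does near-optimal persuasion require when there are many outcomes? What does the answer imply for a principal who must be deterministic, or who must learn the prior?}
\end{quote}

\subsection{Our Contributions and Techniques}

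We answer both questions with upper and lower bounds that match up to logarithmic factors. The number of outcomes $k$ is fixed throughout, and constants may depend on it.

\subsection*{The Principal-Agent Model (Section~\ref{sec:prelim})}

The principal observes an event, knows its distribution $\theta$ over the $k$ outcomes, and announces a prediction. The agent best responds to the prediction. He has $m$ actions, where $m$ may be infinite. The principal's utility is any bounded function of the action and the outcome, and we assume no continuity. The prior is arbitrary. Calibration is measured by the $K_1$ ECE.

\subsection*{Result I: Narrow Pools Suffice (Section~\ref{sec:structure})}

The \emph{width} of a way of pooling events is the sum of the diameters of its pools. The sum is not weighted by probability. Theorem~\ref{thm:structure} shows that every predictor can be replaced, at a cost of $\delta$ in payoff and in ECE, by one of width
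\[
\widetilde O\big(\delta^{-(k-2)/2}\big).
\]
No smaller exponent is possible. For $k=2$ this recovers the bounded width given by bi-pooling, up to logarithms. For comparison, rounding predictions to a grid gives only $O(\delta^{-(k-1)})$.

\xhdr{Softmax pooling} We first reassign events to predictions by a softmax rule. This keeps the frequency of each prediction and barely changes its calibration. All pools then belong to one exponential family. Pools with nearby parameters have nearly the same composition, and any number of such pools can be replaced by $k+2$ of them at no loss.

\xhdr{A volume argument} It remains to count the essentially different pools, weighted by diameter. We do this with Lebesgue measure in place of the prior, which makes the family log-concave. Its covariance $\Sigma_w$ is the Hessian of a convex function of the parameter $w$, and the weighted count is governed by $\int\sqrt{\tr\Sigma_w\det\Sigma_w}\,dw$. The integral of $\det\Sigma_w$ is a volume, and the integral of $\tr\Sigma_w$ is a boundary term. The Cauchy--Schwarz inequality then gives the exponent.

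\subsection*{Result II: The Price of Determinism (Section~\ref{sec:det})}

Suppose that no event has probability above $\tau$. Theorem~\ref{thm:det} shows that every predictor can be made deterministic at a cost of
\[
\widetilde O\big(\min\{m\tau,\ \tau^{2/k}\}\big)
\]
in payoff and in ECE, and that this is tight. The first term comes from standard rounding. The second shows that the cost stops growing with the number of actions, and it is the square of the bound $\tau^{1/k}$ that a grid gives. For two outcomes and $n$ equally likely events, determinism costs $\widetilde O(1/n)$ however many actions the agent has.

\subsection*{Result III: The Sample Complexity of Persuasion (Section~\ref{sec:learn})}

Suppose instead that the principal has only samples from the prior. Theorem~\ref{thm:learn} shows that
\[
\widetilde\Theta\big(\min\{m,\ \delta^{-(k-2)/2}\}\cdot\delta^{-2}\big)
\]
samples are necessary and sufficient to come within $\delta$ of both the optimal payoff and the budget. For unrestricted utilities this is $\delta^{-(k+2)/2}$, while learning the prior on a grid takes $\delta^{-(k+1)}$ samples. The learner uses half of the data to find narrow pools and the other half to balance them, with a step size for each pool set by its diameter.

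\subsection{Discussions}

\xhdr{An effective number of actions} In Results II and III, the problem behaves at accuracy $\delta$ as if the agent had at most $\delta^{-(k-2)/2}$ actions. This cannot be explained by counting predictions. A principal with a strongly convex utility and a uniform prior needs on the order of $\delta^{-(k-1)/2}$ of them. Measuring pools by diameter removes the extra factor $\delta^{-1/2}$.

\xhdr{Consequences for Bayesian persuasion} If the utility is Lipschitz, each prediction can be replaced by the true posterior mean at a small cost. Our bounds therefore also hold in the classical model with a Bayesian receiver, and they remain tight there (Appendix~\ref{app:bp}).

\xhdr{Dependence on the event} The principal's utility may depend on the outcome, but not directly on the event. This restriction is necessary. Without it, determinism can cost a constant for arbitrarily small $\tau$, even when $k=2$ (Appendix~\ref{app:event}).

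\subsection{Open Questions and Future Directions}

\xhdr{Noisy outcomes} Our learner does not know the prior, but she does see the vector $\theta$ of each event, as when she post-processes a calibrated model. Feng and Tang also ask about a principal who sees only realized outcomes. We do not resolve that version.

\xhdr{Other metrics and computation} We do not determine the rates for $\ell_t$-norm ECE with $t>1$, the logarithmic factors, or the dependence of the constants on $k$. We also do not analyze running times.

\subsection{Additional Related Work}

\citet{MS21}, \citet{DK24}, \citet{KMSW24} and \citet{W26} study the exact structure of optimal or extreme policies in multidimensional persuasion, under regularity conditions on the prior, the payoff or the policy. Our theorem is approximate, but it is quantitative and holds for all priors and bounded utilities. Exact purification is classical for atomless priors and finitely many actions \citep{DWW51}. \citet{NWZ22} prove it for arbitrary distributions of posterior means on the line when the prior is atomless. These results give no rate when there are atoms. \citet{NR26} and \citet{LNR26} compare deterministic and randomized predictors for multicalibration and calibrated multiaccuracy, without a persuasive objective.

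The closest work on learning is that of \citet{TZFW25}. They learn persuasive predictors from labeled data, relative to a hypothesis class, under decision calibration for agents with finitely many actions. Our result is incomparable: it assumes that $\theta$ is observed, but it competes with all predictors, controls the full ECE, and allows infinitely many actions. \citet{DX16} and \citet{ZIX21} study persuasion with a sampled or unknown prior and finitely many actions. \citet{JP24} show that a forecaster who knows the process and faces a calibration test earns the persuasion value in the long run. Exponents of the form $(d+3)/2$ also arise in swap regret \citep{FKOPST25}.

Several of our tools are borrowed. The separation of pooling from misreporting is the two-step view of \citet{FT25}. Softmax couplings are standard in entropic martingale transport, and \citet{HST26} obtain them from slack in the convex order. The integral of $\det\Sigma_w$ over an exponential family was used by \citet{K06}, and the local stability of $\Sigma_w$ is the self-concordance studied by \citet{BE15}. Our packing argument resembles the use of Macbeath regions in polytope approximation \citep{AFM17}. The rounding step follows \citet{BF81}.

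\section{Preliminaries}\label{sec:prelim}

\xhdr{Environment} Let $k\ge2$ and $d=k-1$. We identify distributions over the $k$ outcomes with points of
\[
K=\Big\{x\in\R^d: x\ge0,\ \sum\nolimits_l x_l\le1\Big\}.
\]
We write $|\cdot|$ for the Euclidean norm and $\|v\|=\frac12(\sum_l|v_l|+|\sum_lv_l|)$ for the total variation norm. For $x,x'\in K$ we have $|x|\le1$, $|x-x'|\le\sqrt2$ and $\|x-x'\|\le1$. The letters $C$ and $c$ denote positive constants that depend only on $k$. Unless they carry a subscript, they may change from line to line.

A random event determines a \emph{true expected outcome} $\theta\in K$, and the outcome $y$ is drawn from $\theta$. The \emph{prior} $\lambda$ is the law of $\theta$. When there are finitely many events, event $i$ has probability $\lambda_i>0$ and true expected outcome $\theta_i$. Different events may have the same $\theta_i$.

\xhdr{Calibrated predictors} A \emph{predictor} $f$ maps the event to a possibly random prediction $p\in K$. It is \emph{deterministic} if $p$ is a function of the event. We set
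\[
\kappa(p)=\E[\theta\mid p],\qquad \ECE[f]=\E\|\kappa(p)-p\|.
\]
For $k=2$ this is the $K_1$ ECE of \citet{FT25}.

\xhdr{Agent's problem} The agent takes an action that is optimal if $y$ is drawn from $p$. We absorb his response into the principal's utility, which becomes an arbitrary Borel function $u(p,y)\in[0,1]$. We call $u$ an \emph{$m$-action utility} if $K$ can be partitioned into at most $m$ convex Borel sets, on each of which $u$ does not depend on $p$. This holds if the agent has $m$ actions and breaks ties by a fixed priority order. The value $m=\infty$ means that $u$ is unrestricted.

\xhdr{Principal's problem} Let $U(p,\theta)=\E_{y\sim\theta}\,u(p,y)$. This is affine in $\theta$ and $1$-Lipschitz in $\theta$ with respect to $\|\cdot\|$. For a budget $\varepsilon\ge0$, define
\begin{gather*}
\Pay[f]=\E\,U(p,\theta),\qquad \OPT=\sup\{\Pay[f]:\ECE[f]\le\varepsilon\},\\
\err[f]=(\ECE[f]-\varepsilon)^++(\OPT-\Pay[f])^+ .
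\end{gather*}

\xhdr{Pooling plans} It is convenient to record separately how events are pooled and what is announced for each pool.

\begin{definition}[Pooling plan]
A \emph{plan} for $\lambda$ consists of a joint law of $\theta\sim\lambda$ and a label $J$ with finitely many values, together with a prediction $p_j\in K$ and an \emph{anchor} $q_j\in K$ for each label $j$. Its value, cost and imbalance are
\[
\val=\E\,U(p_J,q_J),\qquad \cost=\E\|p_J-q_J\|,\qquad
\imb=\sum\nolimits_j\big|\E[(\theta-q_j)\one\{J=j\}]\big|.
\]
The plan is \emph{exact} if $\imb=0$. The \emph{pool} of $j$ is the support of $\theta$ given $J=j$, and $r_j$ is its Euclidean diameter. We set $\wid=\sum_jr_j$. Labels of probability zero are discarded.
\end{definition}

A plan defines a predictor: draw $J$ given $\theta$, and announce $p_J$.

\begin{lemma}[From plans to predictors]\label{lem:toPred}
Replacing every anchor $q_j$ by $\E[\theta\mid J=j]$ makes a plan exact and changes $\val$ and $\cost$ by at most $C\,\imb$. The predictor defined by a plan has $\Pay\ge\val-C\,\imb$ and $\ECE\le\cost+C\,\imb$.
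\end{lemma}
\begin{proof}
The anchors move by $\imb$ on average, and $U(p,q)$ and $\|p-q\|$ are Lipschitz in $q$. For an exact plan, $\Pay=\val$ because $U$ is affine in $\theta$, and $\ECE\le\cost$ by Jensen's inequality.
\end{proof}

\begin{lemma}[From predictors to plans]\label{lem:toPlan}
Let $f$ be a predictor and $\delta\in(0,1)$.
\begin{enumerate}
\item[(i)] Some plan with at most $C\delta^{-(d+2)}$ labels has $\val\ge\Pay[f]-\delta$, $\cost\le\ECE[f]+\delta$ and $\imb\le C\delta$.
\item[(ii)] For an $m$-action utility with $m<\infty$, some exact plan with at most $m$ labels has $\val=\Pay[f]$ and $\cost\le\ECE[f]$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $J$ be the grid cube of side $\delta$ that contains
\[
\big(\kappa(p),\ U(p,\kappa(p)),\ \|p-\kappa(p)\|\big)\in[0,1]^{d+2}.
\]
Let $p_j$ be any prediction that falls in cube $j$, and let $q_j=\kappa(p_j)$. The bounds follow from $\Pay[f]=\E\,U(p,\kappa(p))$ and $\E[\theta\mid J]=\E[\kappa(p)\mid J]$.

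(ii) Let $J$ be the convex set that contains $p$, and put $p_j=\E[p\mid J=j]$ and $q_j=\E[\theta\mid J=j]$. By convexity $p_j$ lies in set $j$, which gives the value. The bound on the cost is Jensen's inequality.
\end{proof}

\section{Structure of Near-Optimal Predictors}\label{sec:structure}

We state the main theorem first. Sections~\ref{sec:softmax} and~\ref{sec:geometry} develop its two ingredients, and Section~\ref{sec:structproof} proves it.

\begin{theorem}[Narrow pools suffice]\label{thm:structure}
For every prior, utility, predictor $f$ and $\delta\in(0,1/3)$, there is an exact plan with $\val\ge\Pay[f]-\delta$, $\cost\le\ECE[f]+\delta$, and
\[
\wid\le C\,\delta^{-(k-2)/2}\log^{3k/2}(1/\delta).
\]
The plan has at most $C\delta^{-(k-1)/2}\log^{3k/2}(1/\delta)$ labels.
\end{theorem}

\subsection{Softmax Pooling}\label{sec:softmax}

An \emph{$R$-softmax rule} on $N$ labels assigns label $j$ to a point $x$ with probability
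\[
\varphi_j(x)=e^{\ell_j(x)-A(x)},\qquad A(x)=\log\sum\nolimits_{j=1}^Ne^{\ell_j(x)},
\]
where $\ell_j$ is an affine function whose slope $w_j$ satisfies $|w_j|\le R$. The function $A$ is convex and $R$-Lipschitz.

The next lemma allows a change of prior, which we need in Section~\ref{sec:learn}. In this section we use it with $\lambda'=\lambda$ and $\xi=0$.

\begin{lemma}\label{lem:softmax}
Consider a plan for $\lambda$ with $N$ labels and imbalance $\imb_0$. Let $\lambda'$ be a prior such that $\E_{\lambda'}\Gamma\ge\E_\lambda\Gamma-\xi$ whenever $\Gamma$ is a maximum of $N$ affine functions with slopes of length at most one. For every $R>0$, some $R$-softmax rule defines a plan for $\lambda'$ with the same predictions, anchors and label probabilities, and with
\[
\imb\le\imb_0+\xi+\frac{\log N}{R}.
\]
In particular, the value and the cost are unchanged.
\end{lemma}
\begin{proof}
Let $\mu_j>0$ be the label probabilities, and write $\ell_j(x)=a_j+\ip{w_j}{x-q_j}$. We minimize
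\[
\Phi(a,w)=\E_{\lambda'}A(\theta)-\sum\nolimits_j\mu_ja_j
\]
over $a\in\R^N$ and $|w_j|\le R$. Adding a constant to all $a_j$ does not change $\Phi$, so we may assume that $\max_ja_j=0$. Then $A\ge-\sqrt2R$ on $K$, and $\Phi\to\infty$ if some $a_j\to-\infty$. Hence a minimizer exists.

At the minimizer, put $g_j=\E_{\lambda'}[\varphi_j(\theta)(\theta-q_j)]$, which is the gradient of $\Phi$ in $w_j$. The first-order conditions are
\[
\E_{\lambda'}\varphi_j=\mu_j,\qquad \ip{w_j}{g_j}=-R|g_j|.
\]
Since $A=\sum_j\varphi_j\ell_j-\sum_j\varphi_j\log\varphi_j\le\sum_j\varphi_j\ell_j+\log N$, they give
\[
\Phi\le-R\sum\nolimits_j|g_j|+\log N.
\]
For a lower bound, use $A\ge\max_j\ell_j$ and the label $J$ of the original plan:
\[
\Phi\ge\E_\lambda\max_j\ell_j(\theta)-R\xi-\sum\nolimits_j\mu_ja_j
\ge\E\ip{w_J}{\theta-q_J}-R\xi\ge-R(\imb_0+\xi).
\]
Comparing the two bounds proves the lemma.
\end{proof}

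\subsection{The Geometry of Softmax Rules}\label{sec:geometry}

The following lemma is the source of our exponents. It does not involve the prior, and its bounds do not depend on the number of labels.

\begin{lemma}[Grouping]\label{lem:group}
Let $R,h\ge1$. The labels of any $R$-softmax rule can be partitioned into groups $G$, each with a compact set $E_G\subseteq K$, so that:
\begin{enumerate}
\item[(i)] if $j\in G$, then $\varphi_j\le e^{-h}$ on $K\setminus E_G$;
\item[(ii)] if $i,j\in G$, then any two values of $\log(\varphi_i/\varphi_j)$ on $E_G$ differ by at most $1/4$;
\item[(iii)] there are at most $Ch^dR^{d/2}$ groups, and $\sum_G\diam E_G\le Ch^{d+1}R^{(d-1)/2}$.
\end{enumerate}
\end{lemma}

The proof uses one standard property of log-concave densities.

\begin{fact}[see \citealp{KS16}]\label{fact:lc}
Every upper semicontinuous log-concave density $\rho$ on $\R^d$ with mean zero and identity covariance satisfies $\rho(x)\le Ce^{-c|x|}$ for all $x$, where $C$ and $c$ depend only on $d$.
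\end{fact}

\begin{proof}[Proof of Lemma~\ref{lem:group}]
For $w\in\R^d$, define
\[
\Psi(w)=\log\int_Ke^{\ip{w}{x}-A(x)}\,dx,\qquad
\rho_w(x)=e^{\ip{w}{x}-A(x)-\Psi(w)}\,\one\{x\in K\}.
\]
The density $\rho_w$ is log-concave. Its mean is $b_w=\nabla\Psi(w)\in K$, and its covariance is $\Sigma_w=\nabla^2\Psi(w)\succ0$. On $K$, the density $\rho_{w_j}$ is proportional to $\varphi_j$. We use two families of ellipsoids:
\[
E(w,t)=\{x:|\Sigma_w^{-1/2}(x-b_w)|\le t\},\qquad
B(w,s)=\{w':|\Sigma_w^{1/2}(w'-w)|\le s\}.
\]

\xhdr{Three estimates} Let $\rho$ be the density of $\Sigma_w^{-1/2}(x-b_w)$ when $x\sim\rho_w$. Fact~\ref{fact:lc} applies to $\rho$.

(a) \emph{If $t\ge1$ and $\rho_w(x)\ge e^{-t}\max\rho_w$, then $x\in E(w,Ct)$.} By Chebyshev's inequality, half of the mass of $\rho$ lies in the ball of radius $\sqrt{2d}$. So $\max\rho\ge c$, and the claim follows from Fact~\ref{fact:lc}.

(b) \emph{There is $c_0>0$ such that $w'\in B(w,c_0)$ implies $\frac12\Sigma_w\preceq\Sigma_{w'}\preceq2\Sigma_w$ and $b_{w'}\in E(w,1)$.} In the normalized coordinates, $\rho_{w'}$ is proportional to $e^{\ip{v}{x}}\rho(x)$, where $v=\Sigma_w^{1/2}(w'-w)$. We have $|e^{\ip{v}{x}}-1|\le|v||x|e^{|v||x|}$. By Fact~\ref{fact:lc}, when $|v|$ is below a constant, the moments of order $0$, $1$ and $2$ of $e^{\ip{v}{x}}\rho$ differ from those of $\rho$ by at most $C|v|$. This gives the claim.

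(c) \emph{If $|w|\le R$, then $\Sigma_w^{-1/2}$ has operator norm at most $CR$.} Let $x_0$ maximize $\rho_w$. The function $\log\rho_w$ is $2R$-Lipschitz on $K$. Hence $\rho_w\ge e^{-3}\max\rho_w$ on the set $x_0+(K-x_0)/R\subseteq K$. This set contains a ball of radius $c/R$, and by (a) it lies in $E(w,C)$.

\xhdr{The groups} Suppose that $w_j\in B(v,c_0)$, and that $x\in K$ has $\varphi_j(x)\ge e^{-h}$. Since $\varphi_j\le1$, estimate (a) gives $x\in E(w_j,Ch)$. Estimate (b) then gives $x\in E(v,C_1h)$ for a constant $C_1$. Set
\[
s=\frac{\min\{c_0,\ 1/(16C_1)\}}{h}.
\]
We form groups greedily. Take an ungrouped label and call its slope $v$. Let $G$ consist of all ungrouped labels $j$ with $w_j\in B(v,s)$, and set $v_G=v$ and $E_G=K\cap E(v,C_1h)$. Repeat until no label remains.

Property (i) holds by the choice of $C_1$. For (ii), the function $\log(\varphi_i/\varphi_j)$ is affine with slope $w_i-w_j$, and for $x,x'\in E_G$,
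\[
|\ip{w_i-w_j}{x-x'}|\le2s\cdot2C_1h\le1/4.
\]

\xhdr{Counting} The ellipsoids $B_G=B(v_G,s/4)$ are pairwise disjoint. To see this, let $v$ be chosen before $v'$, and suppose that their ellipsoids share a point $w$. By (b), $\Sigma_v\preceq2\Sigma_w\preceq4\Sigma_{v'}$. Then $|\Sigma_v^{1/2}(v'-v)|\le s/4+2\cdot s/4<s$, so the label with slope $v'$ would already have been grouped.

By (c), all the $B_G$ lie in a ball $D$ of radius $CR$ centered at the origin. The volume of $B_G$ is a constant times $h^{-d}(\det\Sigma_{v_G})^{-1/2}$, and $\Sigma_w\succeq\frac12\Sigma_{v_G}$ on $B_G$. Therefore
\begin{equation}\label{eq:pack}
\sum_G1\le Ch^d\int_D\sqrt{\det\Sigma_w}\,dw,\qquad
\sum_G\sqrt{\tr\Sigma_{v_G}}\le Ch^d\int_D\sqrt{\tr\Sigma_w\det\Sigma_w}\,dw.
\end{equation}
The map $\nabla\Psi$ is injective, takes values in $K$, and has Jacobian $\Sigma_w$. A change of variables and the divergence theorem give
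\[
\int_D\det\Sigma_w\,dw\le\vol(K)\le1,\qquad
\int_D\tr\Sigma_w\,dw=\int_{\partial D}\ip{\nabla\Psi(w)}{w/|w|}\le CR^{d-1}.
\]
By the Cauchy--Schwarz inequality, the two integrals in \eqref{eq:pack} are at most $CR^{d/2}$ and $CR^{(d-1)/2}$, respectively. Since $\diam E_G\le2C_1h\sqrt{\tr\Sigma_{v_G}}$, property (iii) follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:structure}}\label{sec:structproof}

\begin{proof}
It suffices to prove the theorem with losses $C\delta$ in value and cost, since we can then rescale $\delta$.

\xhdr{Step 1: softmax} Take the plan of Lemma~\ref{lem:toPlan}(i), and let $N$ be its number of labels. Put $h=\log(N/\delta)$ and $R=h/\delta$, so that $1\le h\le C\log(1/\delta)$. By Lemma~\ref{lem:softmax}, we may assume that the labels are drawn from an $R$-softmax rule and that $\imb\le C\delta$. Group the labels by Lemma~\ref{lem:group}.

\xhdr{Step 2: truncation} Whenever the label belongs to a group $G$ and $\theta\notin E_G$, replace it by one new label $0$, with an arbitrary prediction and anchor. By Lemma~\ref{lem:group}(i), this happens with probability at most $Ne^{-h}=\delta$. So $\val$, $\cost$ and $\imb$ change by at most $C\delta$. Now make the plan exact by Lemma~\ref{lem:toPred}. The result satisfies $\val\ge\Pay[f]-C\delta$ and $\cost\le\ECE[f]+C\delta$.

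\xhdr{Step 3: merging within a group} Fix a group $G$ that still has labels of positive probability, and discard its other labels. Let $\mu_j$ be the probability of $j\in G$, and let $P_j$ be the law of $\theta$ given $J=j$. The measure $P_j$ has mean $q_j$ and is proportional to $\varphi_j\one_{E_G}\lambda$. All the $P_j$ have total mass one, so Lemma~\ref{lem:group}(ii) implies
\begin{equation}\label{eq:ratio}
e^{-1/4}P_j\le P_i\le e^{1/4}P_j\qquad(i,j\in G).
\end{equation}
By Carath\'eodory's theorem for cones, there are weights $\mu'_j\ge0$, at most $d+3$ of them nonzero, such that
\[
\sum_{j\in G}(\mu_j-\mu_j')\,\big(1,\ q_j,\ U(p_j,q_j),\ \|p_j-q_j\|\big)=0.
\]
Define
\[
H=\frac{\sum_{i\in G}(\mu_i-\mu'_i)P_i}{\sum_{i\in G}\mu_i},\qquad P'_j=P_j+H.
\]
The signed measure $H$ has zero mass and zero first moment. By \eqref{eq:ratio},
\[
P_j'\ge(1+e^{-1/4}-e^{1/4})P_j\ge0.
\]
Thus $P'_j$ is a probability measure on $E_G$ with mean $q_j$. Moreover, $\sum_{j\in G}\mu'_jP'_j=\sum_{j\in G}\mu_jP_j$. Replacing $(\mu_j,P_j)$ by $(\mu'_j,P'_j)$ therefore gives an exact plan for the same prior, with the same value and cost.

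After doing this in every group, each group has at most $d+3$ labels, whose pools lie in $E_G$. Label $0$ adds at most $\sqrt2$ to the width. By Lemma~\ref{lem:group}(iii), the width is at most $Ch^{d+1}(h/\delta)^{(d-1)/2}$, and there are at most $Ch^d(h/\delta)^{d/2}$ labels. In both bounds the power of $h$ is at most $3k/2$.
\end{proof}

\section{The Price of Determinism}\label{sec:det}

In this section there are finitely many events.

\begin{theorem}[Price of determinism]\label{thm:det}
Let $\tau\in(0,1]$ and $m\le\infty$.
\begin{enumerate}
\item[(i)] Suppose that every event has probability at most $\tau$ and that $u$ is an $m$-action utility. For every predictor $f$, there is a deterministic predictor $f'$ with $\Pay[f']\ge\Pay[f]-\gamma$ and $\ECE[f']\le\ECE[f]+\gamma$, where
\[
\gamma=C\min\big\{m\tau,\ \tau^{2/k}\log^3(e/\tau)\big\}.
\]
\item[(ii)] If $m\ge5\cdot3^{k-2}$, there is an instance with $n\in[1/\tau,3/\tau]$ equally likely events, at most $m$ actions and $\varepsilon=0$, in which every deterministic predictor has $\err\ge c\min\{m\tau,\tau^{2/k}\}$.
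\end{enumerate}
\end{theorem}

If $\varepsilon\ge\gamma$, the budget can be respected exactly. Given $f$ with $\ECE[f]\le\varepsilon$, first modify it to announce $\theta$ with probability $\gamma/\varepsilon$, which lowers the ECE to at most $\varepsilon-\gamma$. Part (i) then gives a deterministic predictor with ECE at most $\varepsilon$ and payoff at least $(1-\gamma/\varepsilon)\Pay[f]-\gamma$.

\subsection{Rounding a Narrow Plan}

\begin{lemma}\label{lem:round}
Suppose that every event has probability at most $\tau$. For every exact plan, some deterministic predictor has $\Pay\ge\val-C\tau(1+\wid)$ and $\ECE\le\cost+C\tau(1+\wid)$.
\end{lemma}
\begin{proof}
Let $x_{ij}$ be the probability that event $i$ receives label $j$. Treat the positive $x_{ij}$ as variables, and keep the others at zero. Consider the linear forms
\[
\sum_{i,j}x_{ij}\frac{\lambda_i}{\tau}U(p_j,q_j),\qquad
\sum_{i,j}x_{ij}\frac{\lambda_i}{\tau}\|p_j-q_j\|,\qquad
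\sum_ix_{ij}\frac{\lambda_i}{\tau}\cdot\frac{(\theta_i-q_j)_l}{r_j},
\]
with one form of the last kind for each coordinate $l$ and each label $j$ with $r_j>0$. Since the plan is exact, $|\theta_i-q_j|\le r_j$ whenever $x_{ij}>0$. So the absolute coefficients of each variable, summed over all forms, total at most $\Delta=d+2$.

We round by the method of \citet{BF81}. Let $F$ be the set of variables that are currently fractional. Call a form \emph{active} if its absolute coefficients on $F$ sum to more than $2\Delta$. If $F$ is nonempty, then fewer than $|F|/2$ forms are active. At most $|F|/2$ events have a fractional variable, because $\sum_jx_{ij}=1$. Hence some nonzero direction supported on $F$ preserves all active forms and all the sums $\sum_jx_{ij}$. Move in this direction until a variable reaches $0$ or $1$, and repeat.

At the end, each event has a single label. A form is constant while it is active, and changes by at most $2\Delta$ afterwards. So $\val$ and $\cost$ change by at most $2\Delta\tau$, and the new imbalance is at most $2\Delta\sqrt d\,\tau\sum_jr_j$. Labels with $r_j=0$ contribute no imbalance. Lemma~\ref{lem:toPred} completes the proof.
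\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}(i)]
Lemma~\ref{lem:toPlan}(ii) gives a plan of width at most $\sqrt2m$, and Lemma~\ref{lem:round} then gives the bound $Cm\tau$. For the other bound, let $\delta=\tau^{2/k}\log^3(e/\tau)$. If $\delta\ge1/3$, there is nothing to prove. Otherwise $\log(1/\delta)\le\log(e/\tau)$, and the plan of Theorem~\ref{thm:structure} satisfies
\[
\tau\cdot\wid\le C\,\tau^{1-(k-2)/k}\,\big(\log(e/\tau)\big)^{3k/2-3(k-2)/2}=C\delta.
\]
Apply Lemma~\ref{lem:round} to this plan, and note that $\tau\le\delta$.
\end{proof}

\subsection{A Matching Lower Bound}\label{sec:hard}

The following utility forces the principal to use many long pools and to balance each one precisely. We use it again in Section~\ref{sec:learn}.

The simplex $K$ contains $[0,1/d]^d$. Use the coordinates $d\cdot\theta=(z,s)$ and $d\cdot p=(p_z,p_s)$, where $z,p_z\in\R^{d-1}$ and $s,p_s\in\R$. For an integer $M\ge1$ and $\eta\in(0,1/4]$, let
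\[
Z=\{\tfrac1M,\tfrac2M,\dots,1\}^{d-1},\qquad S=Z\times\{\tfrac12-\eta,\tfrac12+\eta\},\qquad
u(p)=\frac{1+|p_z|^2}{d}\,\one\{p\in S\}.
\]
Here $p\in S$ means $(p_z,p_s)\in S$. When $d=1$, the set $Z$ is a single point and we take $M=1$.

This utility arises from an agent with $5(2M+1)^{d-1}$ actions. For a coordinate with thresholds $t_1<\dots<t_r$, offer the actions $a\in\{0,\dots,2r\}$, with expected utility $\sum_{b=1}^a(x-t_{\lceil b/2\rceil})$ when the coordinate equals $x$. The odd action $2l-1$ is optimal exactly when $x=t_l$. The agent chooses one such action for each coordinate, with the thresholds that define $S$, and his utilities add. The principal receives $u$ at the corresponding point of $S$ if all the actions are odd, and zero otherwise. Ties are broken in her favor.

\begin{lemma}\label{lem:hard}
Suppose that $(z,s)\in Z\times\{0,1\}$ almost surely, and let $V=(1+\E|z|^2)/d$. Call a realization \emph{bad} if $p\notin S$ or $p_z\ne z$. Every predictor satisfies
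\[
\PP[\mathrm{bad}]\le dM^2\,\big(V-\Pay+C_2\,\ECE\big).
\]
\end{lemma}
\begin{proof}
Pointwise,
\[
d\cdot u(p)\le1+|p_z|^2-\one\{p\notin S\}
=1+|z|^2-2\ip{p_z}{z-p_z}-\big(|z-p_z|^2+\one\{p\notin S\}\big).
\]
The last bracket is at least $M^{-2}$ on bad realizations. Conditioning on $p$ shows that $|\E\ip{p_z}{z-p_z}|\le C\,\ECE$. Now take expectations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}(ii)]
For $d\ge2$, let $M$ be the largest integer with $5(2M+1)^{d-1}\le m$ and $M\le\tau^{-1/k}$. Then, for every $d\ge1$,
\begin{equation}\label{eq:M}
c\min\{m\tau,\tau^{2/k}\}\le\tau|Z|\le M^{-2}.
\end{equation}
Place $L=\lceil1/(2\tau|Z|)\rceil$ equally likely events at each point of $Z\times\{0,1\}$. There are $n=2L|Z|\in[1/\tau,3/\tau]$ events. Let $\eta=1/(16L)$, so that $\eta\ge c\tau|Z|$.

Consider the randomized predictor that announces $p_z=z$, and announces $p_s=\frac12+\eta$ with probability $\frac12+(2s-1)\eta$ and $p_s=\frac12-\eta$ otherwise. It is perfectly calibrated and earns $V$. By Lemma~\ref{lem:hard}, $\OPT=V$.

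Now take a deterministic predictor. Call a prediction \emph{small} if it lies in $S$ and is given to at most $4L$ events. Among those events, the fraction with $s=1$ either equals $\frac12$ or differs from $\frac12$ by at least $1/(8L)=2\eta$. In both cases it differs from $p_s$ by at least $\eta$. So the small predictions have total probability at most $C\,\ECE/\eta$.

For every other prediction, at least half of the events that receive it are bad, because only $2L$ events share a value of $z$. Hence, by Lemma~\ref{lem:hard},
\[
1\le C\,\ECE/\eta+2\,\PP[\mathrm{bad}]\le C\,(\eta^{-1}+M^2)\,\err .
\]
Together with \eqref{eq:M}, this proves the claim.
\end{proof}

The instance also shows that the exponent of the width in Theorem~\ref{thm:structure} is optimal. Take $m=\infty$, and let $\delta$ be a small constant times $\tau^{2/k}$. By Lemma~\ref{lem:round}, every exact plan with $\val\ge V-\delta$ and $\cost\le\delta$ must have $1+\wid\ge c\,\delta^{-(k-2)/2}$.

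\section{Sample Complexity with an Unknown Prior}\label{sec:learn}

A \emph{learner} knows $u$ and $\varepsilon$, receives independent samples from an unknown prior $\lambda$, and outputs a possibly randomized map $\hat f$ from $\theta$ to predictions. The quantity $\err[\hat f]$ is evaluated under $\lambda$ with $\hat f$ held fixed.

\begin{theorem}[Sample complexity]\label{thm:learn}
Let $m\le\infty$ and $\delta\in(0,c)$, and put $m_\delta=\min\{m,\delta^{-(k-2)/2}\}$.
\begin{enumerate}
\item[(i)] For every $m$-action utility and every budget, there is a learner that uses at most $Cm_\delta\,\delta^{-2}\log^{3k/2}(1/\delta)$ samples and has $\E\,\err[\hat f]\le\delta$ under every prior.
\item[(ii)] If $m\ge5\cdot3^{k-2}$, there is an $m$-action utility for which every such learner with $\varepsilon=0$ needs at least $c\,m_\delta\,\delta^{-2}$ samples.
\end{enumerate}
\end{theorem}

\subsection{Algorithm Description and Analysis Overview}

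If $m>\delta^{-(k-2)/2}$, we ignore the bound on the number of actions and set $m=\infty$. This does not change $m_\delta$.

Algorithm~\ref{alg} has two phases. The first computes a narrow plan for the empirical prior. Its assignment of events to labels may overfit, so we discard the assignment and keep the predictions, anchors and diameters. The second phase learns a new assignment by adjusting multipliers on the value, the cost and the imbalance of each pool. Pool $j$ has step size about $\delta/r_j^2$, which lets narrow pools adjust quickly. A quadratic penalty keeps distant events out of these pools and pays for their large steps.

\begin{algorithm}[ht]
\caption{Learning a persuasive predictor from $2T$ samples}\label{alg}
\begin{algorithmic}[1]
\State Round the first $T$ samples to a fixed finite $\delta$-net of $K$. Let $\hat\lambda$ be their empirical law.
\State Under $\hat\lambda$, take a predictor with ECE at most $\varepsilon+C_3\delta$ whose payoff is within $\delta$ of the best such payoff.
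\State Turn it into an exact plan for $\hat\lambda$, by Theorem~\ref{thm:structure} if $m=\infty$ and by Lemma~\ref{lem:toPlan}(ii) otherwise. Let $p_j,q_j,r_j$ be its predictions, anchors and diameters, $\hat v$ its value and $\hat e$ its cost.
\State Let $\eta_j$ be the largest integer power of $2$ with $\eta_j\le1$ and $\eta_jr_j^2\le\delta$.
\State For $\omega=(a,b,(w_j)_j)$ in $\Omega=[0,1]^2\times\prod_j\{|w_j|\le1\}$, define
\[
G_\omega(j,\theta)=a\big(\hat v-U(p_j,q_j)\big)+b\big(\|p_j-q_j\|-\hat e\big)+\ip{w_j}{\theta-q_j}.
\]
Let $j_\omega(\theta)$ be the first label that minimizes $G_\omega(j,\theta)+\eta_j|\theta-q_j|^2$. Set $\omega_1=0$.
\For{each of the remaining samples $\theta_t$, $t=1,\dots,T$}
\State Let $j_t=j_{\omega_t}(\theta_t)$. Obtain $\omega_{t+1}\in\Omega$ from $\omega_t$ by one step of projected gradient ascent on $\omega\mapsto G_\omega(j_t,\theta_t)$, with step size $\delta$ for $a$ and $b$ and step size $\eta_j$ for $w_j$.
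\EndFor
\State \textbf{Output:} given $\theta$, draw $t$ uniformly from $[T]$ and announce $p_j$ for $j=j_{\omega_t}(\theta)$.
\end{algorithmic}
\end{algorithm}

The constant $C_3$ is fixed in the analysis. The rounding in line 1 only serves to make the first phase take finitely many values, so that no question of measurability arises.

\subsection{Analysis of Algorithm~\ref{alg}}

Let $T=\lceil m_\delta\,\delta^{-2}\log^{3k/2}(1/\delta)\rceil$. Let $\mathcal H$ consist of $0$ and the integer powers of $2$ in $[\delta/4,1]$. Every step size $\eta_j$ lies in $\mathcal H$. Let $\mathcal F$ be the class of functions on $K$ that are minima of finitely many, and at most $m$, functions of the form
\[
\eta|x|^2+\ip{v}{x}+\beta,\qquad \eta\in\mathcal H,\quad|v|\le3,\quad|\beta|\le4.
\]

\begin{lemma}\label{lem:uc}
With probability at least $1-\delta$, we have $\sup_{F\in\mathcal F}|\E_\lambda F-\E_{\hat\lambda}F|\le C\delta$.
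\end{lemma}
\begin{proof}
The functions in $\mathcal F$ are $5$-Lipschitz and bounded by $8$. So the rounding contributes at most $5\delta$, and we may ignore it. Let $\mathcal E(s)$ be the logarithm of the covering number of $\mathcal F$ at scale $s$ in the supremum norm. Symmetrization and Dudley's entropy integral \citep[Chapters 4 and 5]{W19} bound the expected supremum by
\begin{equation}\label{eq:dudley}
C\delta+\frac{C}{\sqrt T}\int_\delta^{16}\sqrt{\mathcal E(s)}\,ds .
\end{equation}
If $m<\infty$, discretizing the coefficients gives $\mathcal E(s)\le Cm\log(1/\delta)$ for $s\ge\delta$. Then \eqref{eq:dudley} is at most $C\delta$.

If $m=\infty$, collect the terms with the same $\eta$. Each $F\in\mathcal F$ becomes a minimum of at most $|\mathcal H|$ functions $\eta|x|^2-\Gamma_\eta(x)$, where $\Gamma_\eta$ is convex, $3$-Lipschitz and bounded by $7$. By the theorem of \citet{B76}, this class of convex functions has log-covering number at most $Cs^{-d/2}$. So $\mathcal E(s)\le Cs^{-d/2}\log(1/\delta)$, and the integral in \eqref{eq:dudley} is at most $C\log^{3/2}(1/\delta)\max\{1,\delta^{1-d/4}\}$. Since $T\ge\delta^{-(d+3)/2}\log^3(1/\delta)$, again \eqref{eq:dudley} is at most $C\delta$.

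Finally, $T\ge\delta^{-2}\log(1/\delta)$, so the bounded differences inequality turns the bound in expectation into the stated one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learn}(i)]
We show that $\E\,\err[\hat f]\le C\delta$, which suffices after rescaling $\delta$. Since $\err\le2$, we may fix a first phase that satisfies the conclusion of Lemma~\ref{lem:uc}. Expectations over samples below refer to the second phase.

\xhdr{The empirical plan is near-optimal} Under $\lambda$, take a predictor with ECE at most $\varepsilon$ and payoff at least $\OPT-\delta$. Lemma~\ref{lem:toPlan} turns it into a plan with at most $m$ labels.

Let $\Gamma$ be a maximum of that many affine functions with slopes of length at most one. Subtract a constant so that the largest intercept is zero. Pieces with intercept below $-2$ never attain the maximum on $K$, so $-\Gamma\in\mathcal F$. Hence Lemma~\ref{lem:softmax} applies with $\lambda'=\hat\lambda$, $\xi=C\delta$ and $R$ large. By Lemma~\ref{lem:toPred}, there is a constant $C_3$ such that some predictor has ECE at most $\varepsilon+C_3\delta$ and payoff at least $\OPT-C_3\delta$ under $\hat\lambda$. With this constant in line 2,
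\begin{equation}\label{eq:phase1}
\hat v\ge\OPT-C\delta,\qquad \hat e\le\varepsilon+C\delta.
\end{equation}

\xhdr{Its labels also work for the true prior} For $\omega\in\Omega$, let
\[
F_\omega(\theta)=\min_j\big\{G_\omega(j,\theta)+\eta_j|\theta-q_j|^2\big\}.
\]
Expanding the square shows that $F_\omega\in\mathcal F$. Under the exact plan of line 3, we have $\E\,G_\omega(J,\theta)=0$ and $\eta_J|\theta-q_J|^2\le\delta$. So $\E_{\hat\lambda}F_\omega\le\delta$, and therefore
\begin{equation}\label{eq:dual}
\E_\lambda F_\omega\le C\delta\qquad\text{for all }\omega\in\Omega.
\end{equation}
The width enters through the quantity $B=\sum_j1/\eta_j$. We have $1/\eta_j\le2+2r_j^2/\delta$ and $r_j\le\sqrt2$. The bounds on the width and on the number of labels therefore give
\begin{equation}\label{eq:B}
B\le Cm_\delta\,\delta^{-1}\log^{3k/2}(1/\delta)\le C\delta T.
\end{equation}

\xhdr{The second phase balances the pools} Put $Q_j=\sum_t\one\{j_t=j\}|\theta_t-q_j|^2$ and $Q=\sum_j\eta_jQ_j$. Projected gradient ascent with step size $\eta$ and gradients $g_t$, started at distance at most one from the comparator, has regret at most $\frac1{2\eta}+\frac\eta2\sum_t|g_t|^2$ \citep{Z03}. Applying this to $a$, to $b$ and to each $w_j$ gives
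\begin{equation}\label{eq:regret}
\max_{\omega\in\Omega}\sum_tG_\omega(j_t,\theta_t)\le\sum_tG_{\omega_t}(j_t,\theta_t)+\frac1\delta+\delta T+\frac{B+Q}{2}.
\end{equation}

The output of the algorithm is defined by a plan for $\lambda$ with predictions $p_j$ and anchors $q_j$. For this plan, let
\[
X=(\hat v-\val)^++(\cost-\hat e)^++\imb
=\max_{\omega\in\Omega}\frac1T\sum_t\E_{\theta\sim\lambda}\,G_\omega(j_{\omega_t}(\theta),\theta).
\]
By Lemma~\ref{lem:toPred} and \eqref{eq:phase1}, $\err[\hat f]\le C(X+\delta)$.

It remains to bound $\E X$. The difference
\[
\sum_t\Big(\E_{\theta\sim\lambda}\,G_\omega(j_{\omega_t}(\theta),\theta)-G_\omega(j_t,\theta_t)\Big)
\]
has the form $aY_a+bY_b+\sum_j\ip{w_j}{Y_j}$. Here $Y_a$, $Y_b$ and $Y_j$ are sums of martingale differences that do not depend on $\omega$. By orthogonality of the differences, $\E|Y_a|$ and $\E|Y_b|$ are at most $\sqrt T$, and
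\[
\E|Y_j|\le\sqrt{\E Q_j}\le\frac1{2\eta_j}+\frac{\eta_j}{2}\E Q_j.
\]
Add these bounds to \eqref{eq:regret}, and use the identity $\sum_tG_{\omega_t}(j_t,\theta_t)+Q=\sum_tF_{\omega_t}(\theta_t)$. We obtain
\[
T\,\E X\le\E\sum_tF_{\omega_t}(\theta_t)+B+\frac1\delta+\delta T+2\sqrt T.
\]
The sample $\theta_t$ is independent of $\omega_t$. By \eqref{eq:dual}, \eqref{eq:B} and $T\ge\delta^{-2}$, the right side is at most $C\delta T$.
\end{proof}

\subsection{A Matching Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:learn}(ii)]
Use the utility of Section~\ref{sec:hard}, with $M$ and $\eta$ chosen below. Draw $\sigma\in\{-1,1\}^Z$ uniformly, and let the prior be
\[
\lambda_\sigma(z,s)=\frac{\frac12+(2s-1)\sigma_z\eta}{|Z|},\qquad(z,s)\in Z\times\{0,1\}.
\]
Announcing $(z,\frac12+\sigma_z\eta)$ is perfectly calibrated and earns $V$. So $\OPT=V$ by Lemma~\ref{lem:hard}.

Suppose that a learner with $T$ samples has $\E\,\err\le\delta$ for every $\sigma$. Let $\mathcal D$ denote its samples and internal randomness, and let $\pi(\cdot\mid z,s)$ be its output. The likelihood factors over $z$, so the signs $\sigma_z$ are independent given $\mathcal D$. Let $\bar\sigma_z$ be their conditional means and $v_z=1-\bar\sigma_z^2$ their conditional variances. Two priors that differ in one sign have KL divergence at most $C\eta^2/|Z|$. By Pinsker's inequality,
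\[
\E\,\bar\sigma_z^2\le2I(\sigma_z;\mathcal D)\le CT\eta^2/|Z|.
\]
Assume for contradiction that $T\le c|Z|/\eta^2$, with $c$ small enough that $\E v_z\ge\frac12$.

Consider the test function $\psi(p)=\sigma_{p_z}-\bar\sigma_{p_z}$ for $p\in S$, and $\psi(p)=0$ otherwise. It is bounded by $2$. For fixed $\sigma$ and $\mathcal D$, it depends only on $p$, so
\[
C_4\,\ECE\ge\sum_{z,s}\sum_{p\in S}\lambda_\sigma(z,s)\,\pi(p\mid z,s)\,\psi(p)\,(s-p_s).
\]
Take the expectation of the right side given $\mathcal D$. The terms with $p_z\ne z$ vanish by conditional independence. What remains is
\[
\frac{\eta}{|Z|}\sum_zv_z\sum_s\ \sum_{p\in S:\,p_z=z}\pi(p\mid z,s)\,|s-p_s|.
\]
Here $|s-p_s|\ge\frac14$. So, for every $\sigma$, the inner double sum is at least $\frac14(1-\PP[\mathrm{bad}\mid z])$. Using $v_z\le1$ and Lemma~\ref{lem:hard}, we conclude that
\[
C_4\delta\ge\frac\eta4\Big(\frac12-\E\,\PP[\mathrm{bad}]\Big)\ge\frac\eta4\Big(\frac12-C_5M^2\delta\Big).
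\]
Choose $\eta=32C_4\delta$. For $d\ge2$, let $M$ be the largest integer with $C_5M^2\delta\le\frac14$ and $5(2M+1)^{d-1}\le m$. For small $\delta$ these choices are admissible, as is $M=1$ when $d=1$, and they give $|Z|\ge c\,m_\delta$. The last display now gives $C_4\delta\ge2C_4\delta$, a contradiction. Hence $T>c|Z|/\eta^2\ge c\,m_\delta\,\delta^{-2}$.
\end{proof}

\appendix

\section{Bayesian Persuasion with a Multidimensional Posterior Mean}\label{app:bp}

In this model the sender maps the event to a signal, the receiver forms the true posterior mean $q=\E[\theta\mid\text{signal}]$, and the sender earns $W(q)$. Any bounded state space in $\R^d$ can be placed inside $K$ by an affine map.

\begin{corollary}
Consider payoffs $W:K\to[0,1]$ that are $1$-Lipschitz with respect to $\|\cdot\|$.
\begin{enumerate}
\item[(i)] With finitely many events, each of probability at most $\tau$, the worst-case loss from using a partition of the events in place of a randomized signal is $\widetilde\Theta(\tau^{2/(d+1)})$.
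\item[(ii)] The worst-case number of samples from the prior needed to find a signal with expected loss at most $\delta$ is $\widetilde\Theta(\delta^{-(d+3)/2})$.
\end{enumerate}
\end{corollary}
\begin{proof}
For the upper bounds, take $u=W$ and $\varepsilon=0$, so that $\OPT$ is the persuasion value. A predictor used as a signal earns $\E\,W(\kappa(p))\ge\Pay-\ECE\ge\OPT-\err$. Apply Theorems~\ref{thm:det}(i) and~\ref{thm:learn}(i).

For the lower bounds, take the hard instances with $m=\infty$. Let $\beta=C_2+1$ and
\[
W(q)=\max_{p\in K}\{u(p)-\beta\|p-q\|\}.
\]
Since $W\ge u$, the persuasion value is at least $V$. Given a signal, announce a maximizer $p$ for its posterior mean. This predictor satisfies $\Pay-\beta\,\ECE\ge\E\,W(q)$, and it is deterministic if the signal is. Lemma~\ref{lem:hard} gives $V-\Pay\ge-C_2\,\ECE$. Therefore
\begin{equation}\label{eq:bp}
\err\le V-\Pay+\beta\,\ECE\le V-\E\,W(q).
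\end{equation}
Theorem~\ref{thm:det}(ii) now gives (i) for the $1$-Lipschitz payoff $W/\beta$.

Part (ii) needs a separate argument, because the maximizer $p$ depends on the prior, which the learner does not know. Keep the priors $\lambda_\sigma$, but replace $S$ by $Z\times\{\frac12\}$ in the definitions of $u$ and $W$. Lemma~\ref{lem:hard} and its proof are unchanged. To make every prediction in $S$ attainable, we adjust the payoff. In the coordinates of Section~\ref{sec:hard}, let
\[
W_1(q)=|q_z|^2-\operatorname{dist}(q_z,Z)-\operatorname{dist}\big(q_s,\{0,\tfrac12,1\}\big)-\tfrac12\big|q_s-\tfrac12\big|.
\]
This is $C$-Lipschitz, so an affine rescaling of it is an admissible payoff. Under $\lambda_\sigma$, the sender can reveal $z$, pool mass $1-2\eta$ at $q_s=\frac12$, and reveal the rest. This earns $\E|z|^2-\eta/2$. For any signal, $\E|z|^2-\E|q_z|^2=\E|z-q_z|^2$. So a signal with loss $\mathcal L$ satisfies
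\begin{equation}\label{eq:W1}
\E\big[|z-q_z|^2+\operatorname{dist}(q_z,Z)\big]+\E\operatorname{dist}\big(q_s,\{0,\tfrac12,1\}\big)+\tfrac12\E\big|q_s-\tfrac12\big|\le\mathcal L+\frac\eta2 .
\end{equation}
Let $\hat z$ be a point of $Z$ nearest to $q_z$. The first term of \eqref{eq:W1} is at least $\PP[\hat z\ne z]/(4M^2)$. Fix a small constant $\alpha>0$, let $\eta=\delta/\alpha$, and for $d\ge2$ let $M=\lfloor\sqrt{\alpha/\eta}\rfloor$. Suppose that a learner has $\E\mathcal L\le\delta=\alpha\eta$ with $T\le\alpha|Z|/\eta^2$ samples. Then $\E\,\PP[\hat z\ne z]\le C\alpha$. As in the proof of Theorem~\ref{thm:learn}(ii), $\E\bar\sigma_z^2\le C\alpha$.

Let $\PP_0$ be the law of $(z,s)$ and the learned signal $x$ when $(z,s)$ is uniform on $Z\times\{0,1\}$. Under $\lambda_\sigma$, the joint law has density $1+2\eta(2s-1)\sigma_z$ with respect to $\PP_0$. Let $z(x)$ be the most likely value of $z$ given $x$ under $\PP_0$, and let $t(x)=\PP_0[s=1\mid x]$. Neither depends on $\sigma$ given $\mathcal D$, and $\E\,\PP_0[z\ne z(x)]\le C\alpha$. Bayes' rule gives
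\[
q_s=t+4\eta\,t(1-t)\,\sigma_{z(x)}+e(x),\qquad |e(x)|\le C\eta\,\PP_0[z\ne z(x)\mid x]+C\eta^2 .
\]
For a function $g$ on $[0,1]$, let $\mathcal I(g)$ be the average of $g(q_s)$ over $\sigma$, $\mathcal D$ and $x\sim\PP_0$. Take
\[
g(q_s)=\operatorname{dist}(q_s,\{0,\tfrac12,1\})+\tfrac12|q_s-\tfrac12|.
\]
By \eqref{eq:W1}, $(1-2\eta)\,\mathcal I(g)\le(\alpha+\frac12)\eta$.

On the other hand, for every $t\in[0,1]$ and small $\eta$, the average of $g$ at the two points $t\pm4\eta t(1-t)$ is at least $\eta$. Indeed, if $|t-\frac12|\le\frac18$, then $g=\frac32|\cdot-\frac12|$ at both points, and they are at least $\frac{15}{8}\eta$ apart. Otherwise $g\ge\frac1{32}$ at both. Given $\mathcal D$, each value of $\sigma_{z(x)}$ has probability at least $\frac12(1-|\bar\sigma_{z(x)}|)$, and $\E|\bar\sigma_{z(x)}|\le C\sqrt\alpha$. Since $g$ is $\frac32$-Lipschitz, $\mathcal I(g)\ge\eta(1-C\sqrt\alpha-C\eta)$. For small $\alpha$ and $\delta$, the two bounds on $\mathcal I(g)$ contradict each other. Hence $T>\alpha|Z|/\eta^2\ge c\,\delta^{-(d+3)/2}$.
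\end{proof}

\section{An Example with Event-Dependent Utility}\label{app:event}

Let $k=2$. Take $M$ groups of $2L$ equally likely events. In each group, half of the events have $\theta=0$ and half have $\theta=1$. Let $\eta=1/(16L)$, and give group $g$ the two targets $\frac12\pm\eta_g$, where the numbers $\eta_g\in[\eta/2,\eta]$ are distinct. The principal earns $1$ if an event receives a target of its own group, and $0$ otherwise. The construction of Section~\ref{sec:hard} realizes this with $m=4M+1$ actions.

As in the proof of Theorem~\ref{thm:det}(ii), a perfectly calibrated randomized predictor earns $1$. For a deterministic predictor, a target that is given to at most $4L$ events is miscalibrated by at least $\eta/2$. Every other prediction earns nothing on at least half of its events. Thus
\[
1\le2\,\ECE/\eta+2(1-\Pay),
\]
and $\err\ge\eta/2\ge c\,m/n$ for $\varepsilon=0$, where $n=2LM$. With $L=1$, the loss is a constant however large $n$ is.

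\end{document}
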